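# ADAPTIVE ESTIMATION OF HÖLDER FUNCTIONS UNDER ARBITRARY FAMILIES OF LOCAL RISKS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adaptation to unknown smoothness is free under integrated risk and costs a factor $\log n$ in sample size at a point. We study the cases in between, where the squared error is averaged against a weight and one estimator must serve every weight in a given family. The model is $d$-dimensional Gaussian white noise, over Hölder balls of known radius. For any family of weights bounded by $n^d$ and any finite set of smoothness values, we find the adaptive rate up to constants. Except at the largest smoothness, it is the larger of the minimax rate and a randomized modulus of continuity. Over an interval of smoothness values the same rate is attained up to a price of $\sqrt{\log n}$, which cannot be reduced in general. For the family of all sets of a given measure, we find the order of the price over an interval for every value of that measure. It passes through $1$, $\log\log n$, $\sqrt{\log n}$ and $\log n$. The results carry over to densities on the circle that are at least $1/2$ and have smoothness above $1/2$.

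*MSC2020*: Primary 62G05; secondary 62G07, 62G20.
*Key words and phrases.* Adaptation, block thresholding, local risk, modulus of continuity, wavelets.

## 1. Introduction

A function of smoothness $s$ in $d$ variables can be estimated with mean squared error of order $n^{-2s/(2s+d)}$. Under integrated risk this rate is available without knowledge of $s$, for instance by the block thresholding of Hall, Kerkyacharian and Picard (1998). At a point it is not: Lepski (1990) and Brown and Low (1996) showed that $n$ must be replaced by $n/\log n$. We say that adaptation has *price* $\Gamma$ when $n$ must be replaced by $n/\Gamma$. Cai (1999) for regression, and Chicken (2001) and Chicken and Cai (2005) for densities, showed that blocks of length $\log n$ attain both benchmarks together. Related results on several losses are due to Cai, Low and Zhao (2007) and Schmidt-Hieber (2013).

These benchmarks are two extremes. Cai and Low (2005) joined them by averaging the risk over an interval. They found the price for one given interval, and an estimator that is optimal for all intervals up to a $\log\log n$ factor. But the region where an estimate is used need not be an interval, and it need not be known in advance. The general question is which *families* of regions, or of weights, allow free adaptation, and what the others cost. Two-point arguments cannot settle it, since the error can be hidden in a different region each time.

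This paper answers the question through one quantity, a modulus of continuity in which the perturbation is random. For finitely many smoothness values it gives the adaptive rate of every family of weights bounded by $n^d$ (Theorems 1 and 2). For an interval of smoothness values it gives the rate of every such family whose price is at least $\sqrt{\log n}$ (Theorem 3). The estimator is a thresholding rule in which tests on blocks of coefficients set the thresholds.

Below $\sqrt{\log n}$, an interval of smoothness values can be harder than any finite set. We work this out completely for the family of all sets of measure $\varepsilon$ (Theorems 3 and 4). With $N=n^{d/(2s+d)}$ the number of resolution cells, the price is as follows.

| Measure of the sets | Price |
|---|---|
| $\varepsilon\ge\exp(-C\log n/\log\log n)$ | $1$ |
| $\varepsilon=N^{-\beta}$, $0<\beta<1/2$ | $\log\log n$ |
| $\varepsilon=N^{-1/2}$ | $\sqrt{\log n}$ |
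| $\varepsilon=N^{-\beta}$, $\beta>1/2$ | $\log n$ |

One estimator attains every row. So the logarithm, though it can be forced at any given point, need be paid on only about $\sqrt N$ of the $N$ cells at once.

Several tools are borrowed. The exponential overlap in the modulus is the second moment used in signal detection (Ingster and Suslina 2003; Addario-Berry et al. 2010), where a transition at $\sqrt N$ is familiar (Donoho and Jin 2004). Moment matching comes from Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). Tests of imprecise null hypotheses are studied by Carpentier and Verzelen (2019) and Kania et al. (2025). Adding imaginary noise to estimate an analytic function is classical (Nemirovski 2000), as is the equilibrium measure of potential theory.

There are limits to what is proved. Smoothness is global and the radius of the ball is known. For a general family the estimator depends on the family and is not claimed to be fast to compute. Over an interval of smoothness values, the price of a general family is not determined when it is below $\sqrt{\log n}$.

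Section 2 fixes notation. Section 3 describes the estimators and states the theorems, and Section 4 contains the proofs.

## 2. Definitions and Notation

### *2.1 Wavelets and function spaces*

We observe $dY=f\,dx+n^{-1/2}dW$ on the $d$-dimensional unit torus, and write $L=\log n$. The smoothness lies in a set $\mathcal S\subset(0,\infty)$, which is finite or a compact interval, with smallest element $s_*$ and largest element $s^*$.

Let $\{\psi_v\}$ be a periodized Daubechies basis with $r>s^*+1$ continuous derivatives and vanishing moments. Let $V_j$ index level $j\ge0$, with the constant function placed in $V_0$. For $j\ge1$ there are $N_j=(2^d-1)2^{jd}$ indices, and

$$\sum_{v\in V_j}|\psi_v(x)|\le C2^{jd/2},\qquad \int|\psi_v|\le C2^{-jd/2}.\tag{1}$$

The data are equivalent to $y_v=\theta_v+\xi_v$, where $\theta_v=\sqrt n\int f\psi_v$ and the $\xi_v$ are independent standard normal. Put

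$$\delta_j(s)=\sqrt n\,2^{-j(s+d/2)},\qquad j_s=\max\{j:\delta_j(s)\ge1\}.$$

Fix $M\ge2$. The Hölder–Zygmund ball $H^s(M)$ consists of the $f$ with $|\theta_v|\le M\delta_j(s)$ for all $j$ and $v\in V_j$. The Besov ball $B^s_{2,\infty}(M)$ consists of the $f$ with $\sum_{v\in V_j}\theta_v^2\le nM^22^{-2js}$ for all $j$. These agree with the usual definitions up to the radius (Meyer 1990). The rate with price $\Gamma$ is

$$\Phi_s(\Gamma)=(\Gamma/n)^{2s/(2s+d)}.$$

Positive constants $c,C$ may depend on $d,\mathcal S,M$, the wavelet, and the numbers $\gamma,\eta,K$ in the theorems. They never depend on $n$, $s$, $\varepsilon$ or the weights. All statements are for $n\ge n_0$, where $n_0$ has the same dependence.

### *2.2 Risks and the modulus*

A *weight* is a function $w\ge0$ with $\int w=1$. For a nonempty family $\mathcal W$ of weights, which may depend on $n$, define

$$R_{\mathcal W}(\hat f,f)=\sup_{w\in\mathcal W}E_f\int(\hat f-f)^2w,\qquad \|g\|_{\mathcal W}^2=\sup_{w\in\mathcal W}\int g^2w.$$

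The *modulus* $\omega_n(s,\mathcal W)$ is the supremum of the $\rho$ for which there is a finitely supported prior on

$$\Big\{g\in H^s(1):\ \int g=0,\ \|g\|_{\mathcal W}\ge\rho\Big\}$$

such that two independent draws $g,g'$ satisfy

$$E\exp\Big(n\int gg'\Big)\le n.\tag{2}$$

One-point priors give a modulus of continuity in the sense of Donoho and Liu (1991), at radius $\sqrt{L/n}$. Set

$$r_n^2(s,\mathcal W)=\max\{\omega_n^2(s,\mathcal W),\ \Phi_s(1)\}.$$

This is nonincreasing in $s$.

For $0<\varepsilon\le1$, let $\mathcal W_\varepsilon$ be the family of all weights bounded by $1/\varepsilon$, and write $R_\varepsilon$ for its risk. Thus $R_\varepsilon$ is the largest average of the pointwise mean squared error over a set of measure $\varepsilon$. In particular $R_1$ is the integrated risk, and $R_\varepsilon\ge R_1$.

For $N\le n$, put $\ell=\log(1/\varepsilon)$, $G=\log(N\varepsilon^2)$ and

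$$\Lambda(N,\varepsilon)=\begin{cases}1+\dfrac{\ell}{G}\log\dfrac{eG^2}{L},& G\ge\sqrt L,\\[2mm] \min\{L,\ \sqrt L+|G|\},& G<\sqrt L.\end{cases}\tag{3}$$

Finally, let $\Lambda_s(\varepsilon)=\Lambda(n^{d/(2s+d)},\varepsilon)$. The table in Section 1 lists the order of this function.

## 3. Adaptive Estimation

### *3.1 The block tests*

A *block* is the set of indices in one or more consecutive levels. A test is specified by a block, an entire function $F$ of its coordinates, and a number $B$. It rejects when

$$S_F(y)=E'\big|F(y+\xi'+i\sqrt2\,\xi'')\big|^2>n^4B.\tag{4}$$

Here $E'$ averages over independent standard normal vectors $\xi',\xi''$. Two kinds of test are used.

*Modulus tests.* Given $s$, $\mathcal W$ and an even $D\ge2$, the block consists of the levels

$$\max(j_{s^*},\,j_s-\sqrt L)<j\le j_s.$$

Let $\mathcal A$ be the compact set of real vectors $a$ on the block such that:

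- $|a_v|\le3M\delta_j(s)$ for $v\in V_j$;
- each $a_v$ is zero or satisfies $a_v^2\ge64D$;
- $\|n^{-1/2}\sum a_v\psi_v\|_{\mathcal W}\ge34M\,r_n(s,\mathcal W)$.

The test is omitted if $\mathcal A$ is empty. Otherwise define

$$T_D(x)=\sum_{m\ge D}\frac{x^m}{m!},\qquad k(a,z)=\prod_v\big(1+T_D(a_vz_v/16)\big).$$

Let $\pi$ minimize $\iint k\,d\pi\,d\pi$ over probability measures on $\mathcal A$, with minimum $\mathcal E$. Take

$$F(z)=\int k(a,z)\,d\pi(a),\qquad B=e\,\mathcal E.$$

*Counting tests.* Given a level $j$ and $\lambda\ge16$, the block is $V_j$. Choose an even $D\ge2$ to minimize

$$p=\max\Big\{16L\,2^{-jd},\ \ 8e^{-\lambda D/256},\ \ 8\sqrt L\,2^{-jd/2}(9D/\lambda)^{D/2}\Big\},\tag{5}$$

and call the minimum $p_j(\lambda)$. With $b=16L/(p_j(\lambda)N_j)\le1$, take

$$F(z)=\prod_{v\in V_j}\big(1+b\lambda^{-D/2}z_v^D\big),\qquad B=n^8.$$

### *3.2 The estimators*

Let $J=j_{s_*}$, and let $\lambda^*$ be the power of 4 in $[256L,1024L)$. Both estimators have the form

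$$\hat f=n^{-1/2}\sum_{j\le J}\sum_{v\in V_j}\hat\theta_v\psi_v,\qquad \hat\theta_v=y_vI(|y_v|\ge\tau_j).\tag{6}$$

For $j\le j_{s^*}$ we set $\tau_j=0$. At the other levels the default threshold is $\sqrt{\lambda^*}/2$. A test that rejects offers a threshold to the levels in its block, and $\tau_j$ is the smallest of the default and the offers received.

Fix in advance any list of at most $n$ families of weights.

- For finite $\mathcal S$, the estimator $\hat f_1$ uses a modulus test for each listed family and each $s\in\mathcal S$. The degree $D$ is a large constant, and each test offers the threshold $0$.
- For an interval $\mathcal S$, the estimator $\hat f_2$ uses a modulus test for each listed family and each $s$ in a grid of mesh $1/L$ containing $s^*$. The degree is $D=2\lceil\sqrt L\rceil$, and the offer is $\sqrt{\lambda_1}/2$, where $\lambda_1=256(s^*+d)\sqrt L$. It also uses the counting tests with $j_{s^*}<j\le J$ and $\lambda=16,64,\dots,\lambda^*/4$. Each of these offers $\sqrt\lambda/2$.

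### *3.3 Convergence rates for arbitrary families*

**Theorem 1** *Let $\mathcal S$ be finite. For every listed family $\mathcal W$ and every $s\in\mathcal S$,*

$$\sup_{f\in H^s(M)}R_{\mathcal W}(\hat f_1,f)\le C\,r_n^2(s,\mathcal W).$$

*For $s=s^*$ the right side may be replaced by $C\Phi_s(1)$.*

**Theorem 2** *Let $s\in\mathcal S$, let $\mathcal W$ be any family, and let $\hat f$ be any estimator. Its maximal risk $R_{\mathcal W}$ over $H^s(M)$ is at least $c\Phi_s(1)$. If every $w\in\mathcal W$ satisfies $w\le n^d$, and $R_{\mathcal W}(\hat f,0)\le n^{-\gamma}\Phi_s(1)$ for a fixed $\gamma>0$, then*

$$\sup_{f\in H^s(M)}R_{\mathcal W}(\hat f,f)\ge c\,r_n^2(s,\mathcal W).$$

The condition at $f=0$ holds for any estimator that comes within a power of $\log n$ of the minimax rate at a fixed larger smoothness. Hence, for finite $\mathcal S$ and weights bounded by $n^d$, adaptation is free if and only if $\omega_n^2(s,\mathcal W)=O(\Phi_s(1))$ for every $s\in\mathcal S$ except the largest.

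The bound $w\le n^d$ admits averages over cubes of side $1/n$, which is finer than any level in (6). It prevents an estimator from being tailored separately to each of very many weights with disjoint supports.

**Theorem 3** *Let $\mathcal S$ be an interval. For every $s\in\mathcal S$ and $f\in H^s(M)$:*

*(a) $R_{\mathcal W}(\hat f_2,f)\le C\max\{\omega_n^2(s,\mathcal W),\ \Phi_s(\sqrt L)\}$ for every listed family $\mathcal W$;*

*(b) $R_\varepsilon(\hat f_2,f)\le C\Phi_s(\Lambda_s(\varepsilon))$ for every $\varepsilon\in(0,1]$;*

*(c) $E(\hat f_2(x)-f(x))^2\le C\Phi_s(L)$ for every $x$.*

Part (b) at $\varepsilon=1$ and part (c) are the classical global and pointwise rates. For $s<s^*$ and weights bounded by $n^d$, part (a) matches Theorem 2 whenever $\omega_n^2\ge\Phi_s(\sqrt L)$.

### *3.4 Sets of a given measure*

**Theorem 4** *Let $s\in\mathcal S$, $\varepsilon\in(0,1]$ and $\eta\in(0,1]$, and let $\hat f$ be any estimator.*

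*(a) Either*

$$\sup_{f\in H^s(M)}R_\varepsilon(\hat f,f)\ge c\,\Phi_s(\Lambda_s(\varepsilon)),$$

*or for some $s'\in[s,s+\eta]$,*

$$\sup_{f\in H^{s'}(M)}R_1(\hat f,f)\ge c\,e^{c\Lambda_s(\varepsilon)}\,\Phi_{s'}(1).$$

*(b) If $R_1(\hat f,f)\le K\Phi_{s'}(1)$ for all $f\in B^{s'}_{2,\infty}(M)$ and all $s'\in[s,s+\eta]$, then*

$$\sup_{f\in H^s(M)}R_\varepsilon(\hat f,f)\ge c\,\Phi_s\big(\min\{\log(e/\varepsilon),L\}\big).$$

*(c) If $\varepsilon\ge(L/N)^{1/2}$, where $N=n^{d/(2s+d)}$, then $\omega_n^2(s,\mathcal W_\varepsilon)\le C\Phi_s(1)$.*

By (a), every estimator that is rate optimal in integrated risk throughout $[s,s+\eta]$ pays the price $\Lambda_s(\varepsilon)$, up to a constant. So Theorem 3(b) is sharp for $s<s^*$.

Now take $\varepsilon=(L/N)^{1/2}$. By (c) and Theorem 1, there is no price at $s$ when $\mathcal S$ is finite. But $\Lambda_s(\varepsilon)\asymp\sqrt L$, so by (a) an estimator must either pay $\sqrt L$ at $s$ or lose a factor $e^{c\sqrt L}$ at a nearby smoothness. Thus the second term in Theorem 3(a) cannot be reduced in general.

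Part (b) explains the restriction to Hölder balls. Block thresholding was designed to be globally adaptive over Besov balls. Any estimator with that property pays the full logarithm on sets of measure $n^{-\beta}$, however small the fixed $\beta>0$ is.

### *3.5 Density estimation*

**Theorem 5** *Suppose that $n$ independent observations from a density $f$ on the torus are given instead, and restrict every ball to densities $f\ge1/2$. Theorems 2 and 4 remain true, with the uniform density in place of $f=0$. If $d=1$ and $s_*>1/2$, there are estimators satisfying the bounds of Theorems 1 and 3.*

## 4. Proofs

### *4.1 Preliminaries*

Let $Z$ be a complex vector whose real and imaginary parts are independent $N(0,2)$ variables.

**Lemma 1** *The test (4) rejects with probability at most $n^{-4}$ if $E|F(\theta+Z)|^2\le B$. It accepts with probability at most $n^{-4}$ if $|F(\theta)|^2\ge n^8B$.*

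*Proof.* Since $E_\theta S_F=E|F(\theta+Z)|^2$, the first claim is Markov's inequality.

For the second we use the reverse hypercontractive inequality of Borell (1982), with exponents $0$ and $-1$. It states that if $X,X'$ are standard normal vectors with correlation $1/\sqrt2$ and $h\ge0$, then

$$E\big[\{E(h(X')\mid X)\}^{-1}\big]\le\exp\{-E\log h(X')\}.$$

Take $X=\xi$, $X'=(\xi+\xi')/\sqrt2$ and $h(x)=E'|F(\theta+\sqrt2x+i\sqrt2\xi'')|^2$. With Jensen's inequality, this gives

$$E_\theta S_F^{-1}\le\exp\{-E\log|F(\theta+Z)|^2\}.$$

The function $u\mapsto\log|F(\theta+uZ)|$ is subharmonic, and $uZ$ has the law of $Z$ when $|u|=1$. The right side is therefore at most $|F(\theta)|^{-2}$. Apply Markov's inequality to $S_F^{-1}$. ∎

**Lemma 2** *A modulus test rejects with probability at most $n^{-4}$ if $|\theta_v|\le n^{-1/D}$ throughout its block. It accepts with probability at most $n^{-4}$ if an element of $\mathcal A$ can be obtained from $\theta$ by setting some coordinates to zero.*

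*Proof.* Let $\mathcal H$ be the Hilbert space of series $h(u)=h_0+q(u)$, where $q(u)=\sum_{m\ge D}h_mu^m$, with norm $\|h\|^2=\sum m!\,|h_m|^2$. Its reproducing kernel is $1+T_D(u\bar u')$. As a function of $z/4$, $F$ lies in a tensor power of $\mathcal H$, and $\|F\|^2=\mathcal E$.

Let $|\theta_v|\le\delta\le1$ and $U=(\theta_v+Z_v)/4$. By the Cauchy–Schwarz inequality,

$$|Eq(U)|=|q(\theta_v/4)|\le\tfrac12\delta^D\|q\|,$$

$$E|q(U)|^2\le\|q\|^2\,E(e^{|U|^2}-1)\le\big(\tfrac43e^{1/12}-1\big)\|q\|^2\le\tfrac12\|q\|^2.$$

Hence $E|h(U)|^2\le(1+\delta^D)\|h\|^2$. Operator norms multiply under tensor products of Hilbert spaces, and the block has at most $n$ coordinates. With $\delta^D=1/n$ we obtain $E|F(\theta+Z)|^2\le e\,\mathcal E=B$. The first claim follows from Lemma 1.

Because $D$ is even, Taylor's formula gives $T_D(x)\ge0$ for all real $x$. If $x\ge4D$, Chebyshev's inequality for a Poisson variable of mean $x$ gives $T_D(x)\ge e^x/2\ge e^{x/2}$. For $a,a'\in\mathcal A$, each $a_va_v'/16$ is either nonpositive or at least $4D$. Therefore

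$$k(a,a')\ge\exp(\langle a,a'\rangle/32).$$

We claim that $\mathcal E\ge n^9$. If not, continuity gives a finitely supported prior on $\mathcal A$ with $E\exp(\langle a,a'\rangle/32)<n^9$. Put $g=(17M)^{-1}n^{-1/2}\sum a_v\psi_v$. Then $g\in H^s(1)$, $\int g=0$ and $\|g\|_{\mathcal W}\ge2r_n$. Since $17^2\ge9\cdot32$, Jensen's inequality gives (2). This contradicts $r_n\ge\omega_n$.

Differentiating the energy along $(1-t)\pi+t\delta_a$ at $t=0$ shows that $F(a)\ge\mathcal E$ for every $a\in\mathcal A$. Replacing a zero coordinate of $a$ by a real number cannot decrease $F$, because $T_D\ge0$. So $F(\theta)^2\ge\mathcal E^2\ge n^8B$, and Lemma 1 applies. ∎

**Lemma 3** *A counting test rejects with probability at most $n^{-4}$ if $|\theta_v|\le e^{-\lambda/256}$ on $V_j$. It accepts with probability at most $n^{-4}$ if at least $p_j(\lambda)N_j$ of the $\theta_v$ satisfy $\theta_v^2\ge\lambda$.*

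*Proof.* For $|\theta_v|\le1$ we have $E(\theta_v+Z_v)^D=\theta_v^D$ and $E|\theta_v+Z_v|^{2D}\le(9D)^D$. In the first case, by (5),

$$\log E|F(\theta+Z)|^2\le N_j\{2be^{-\lambda D/256}+b^2(9D/\lambda)^D\}\le4L+4L.$$

In the second case $F(\theta)^2\ge(1+b)^{2p_j(\lambda)N_j}\ge n^{16}$. Apply Lemma 1. ∎

### *4.2 Proof of Theorems 1 and 3*

Fix $s\in\mathcal S$ and $f\in H^s(M)$, and write $\delta_j=\delta_j(s)$. Hard thresholding always satisfies

$$|\hat\theta_v-\theta_v|\le\max(|\xi_v|,|\theta_v|),\qquad|\hat\theta_v-\theta_v|\le|\xi_v|+\tau_j.\tag{7}$$

*Bound on a single coefficient*

We show that, for $v\in V_j$ and $j\le J$,

$$E(\hat\theta_v-\theta_v)^2\le C\min(\delta_j^2,L)+C/n.\tag{8}$$

By (7), only the case $M\delta_j<1$ needs an argument. Call a test *idle* if $\theta$ satisfies the first hypothesis of Lemma 2 or 3, as appropriate. There are at most $n^2$ tests. So, outside an event of probability $n^{-2}$, no idle test rejects.

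For $\hat f_1$, suppose the block of the test for $\bar s\in\mathcal S$ contains level $j$. Then $j_s<j\le j_{\bar s}$, so $\bar s<s$. On that block, $|\theta_v|\le Ce^{C\sqrt L}n^{-c}\le n^{-1/D}$ if the constant $D$ is large enough. The test is idle.

For $\hat f_2$, suppose a test that is not idle offers $\sqrt\lambda/2$ to level $j$. Then $M\delta_i>e^{-\lambda/256}$ for some level $i$ in its block. For modulus tests this uses $n^{-1/D}\ge e^{-\lambda_1/256}$. The numbers $\delta_i$ vary over a block by a factor of at most $e^{\lambda/256}$, so $M\delta_j\ge e^{-\lambda/128}$.

For either estimator, then, outside the exceptional event $\tau_j\ge\sqrt{\bar\lambda}/2$, where

$$\bar\lambda=\min\big\{\lambda^*,\ \max\big(16,\ 128\log(1/(M\delta_j))\big)\big\}.$$

Since $|\theta_v|<1$, keeping $y_v$ then requires $|\xi_v|\ge\sqrt{\bar\lambda}/4$. By the Cauchy–Schwarz inequality,

$$E(\hat\theta_v-\theta_v)^2\le\theta_v^2+3e^{-\bar\lambda/64}+2/n\le C\delta_j^2+C/n.$$

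This proves (8).

*Summation over levels*

For a weight $w$ and $v\in V_j$, put $w_v=2^{-jd/2}\int|\psi_v|w$. By (1), $\sum_{V_j}w_v\le C$. Suppose random variables $e_v$ and a number $\Gamma\in[1,L]$ satisfy

$$\sum_{v\in V_j}w_vEe_v^2\le C\min\{\delta_j^2,\ \Gamma+(j_s-j)^2\}+C/n\qquad(j\le J).\tag{9}$$

Then

$$E\int\Big(n^{-1/2}\sum_{j\le J}\sum_{V_j}e_v\psi_v\Big)^2w\le C\Phi_s(\Gamma).\tag{10}$$

Indeed, by (1) and the Cauchy–Schwarz inequality, level $j$ alone has risk at most $C2^{jd}/n$ times the left side of (9). Let $j'$ be the last level with $\delta_j^2\ge\Gamma$. Then $2^{j'}\asymp(n/\Gamma)^{1/(2s+d)}$ and $j_s-j'\le C\sqrt\Gamma$. Apart from the terms $C/n$, the square root of the risk of level $j$ is at most

$$C2^{jd/2}(\Gamma/n)^{1/2}(1+j'-j)\quad(j\le j'),\qquad\qquad C2^{-js}\quad(j>j').$$

Both bounds sum to $C\Phi_s(\Gamma)^{1/2}$, and the terms $C/n$ add at most $Cn^{-1/2}$. Minkowski's inequality gives (10).

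The levels above $J$ have total supremum norm at most $C\Phi_s(1)^{1/2}$, so they can be ignored from now on. The same calculation applies when $w$ is a point mass. With (8) and $\Gamma=L$, it proves Theorem 3(c).

For $s=s^*$, the levels $j\le j_s$ are kept in full, and (8) gives (9) with $\Gamma=1$. This proves the last claim of Theorem 1.

*Bound for a listed family*

For $\hat f_1$, let $\Gamma=1$ and $\bar s=s$. For $\hat f_2$, let $\Gamma=\sqrt L$ and let $\bar s$ be a grid point in $[s,s+1/L]$. In both cases $r_n(\bar s,\mathcal W)\le r_n(s,\mathcal W)$ and $0\le j_s-j_{\bar s}\le C$. Also $|\theta_v|\le3M\delta_j(\bar s)$ for $j\le J$.

Consider the modulus test for $(\bar s,\mathcal W)$. Outside its block, (9) holds for $e_v=\hat\theta_v-\theta_v$:

- levels $j\le j_{s^*}$ are kept in full;
- levels $j\le j_{\bar s}-\sqrt L$ have $L\le(j_s-j)^2$, so (8) applies;
- levels $j>j_{\bar s}$ have $\delta_j\le C$, so (8) applies again.

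Inside the block $\delta_j\ge1$, and there are two cases.

Suppose first that setting some coordinates of $\theta$ to zero gives an element of $\mathcal A$. By Lemma 2, with probability at least $1-n^{-4}$ all thresholds in the block are at most $C\sqrt\Gamma$. Since $\theta_v^2\le M^2n$, (7) gives (9) on the block. The risk is at most $C\Phi_s(\Gamma)$.

Suppose next that no such element exists. Define the random vector

$$a_v=\theta_v\,I\big(v\text{ is in the block},\ \theta_v^2\ge64D,\ |y_v|<\tau_j\big).$$

It meets the first two conditions defining $\mathcal A$, so it must fail the third. Hence, for every outcome,

$$\Big\|n^{-1/2}\sum a_v\psi_v\Big\|_{\mathcal W}\le34M\,r_n(s,\mathcal W).$$

On the block, the remainder $e_v=\hat\theta_v-\theta_v+a_v$ satisfies $e_v^2\le\xi_v^2+\min(\theta_v^2,64D)$. Since $D\le C\Gamma$, it obeys (9).

In both cases the risk is at most $C\{r_n^2(s,\mathcal W)+\Phi_s(\Gamma)\}$. This proves Theorem 1 and Theorem 3(a).

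*Choice of the degree in the counting tests*

Fix $j_{s^*}<j\le J$. In this step $N=2^{jd}$, so that $cL\le\log N\le L$, and $G$ and $\Lambda$ are as in (3). We claim that, for a large constant $C_0$,

$$p_j(\lambda)\le\varepsilon/\lambda^2\qquad\text{whenever}\quad C_0\Lambda\le\lambda\le\lambda^*.\tag{11}$$

For such $\lambda$ we have $\Lambda<L$, and hence $-G\le\lambda/C_0\le\frac12\log N$. So $\varepsilon\ge N^{-3/4}$, and the first term of (5) is small enough. The third term equals

$$8\sqrt L\,\varepsilon\,e^{-G/2}(9D/\lambda)^{D/2}.$$

If $\lambda\ge160\sqrt L$, take an even $D\in[\lambda/50,\lambda/25]$. The second term of (5) is then at most $8n^{-2}$. The third is at most $8\sqrt L\,\varepsilon\,e^{-\lambda/200}$. Both are below $\varepsilon/\lambda^2$.

If $\lambda<160\sqrt L$, then $\Lambda<\sqrt L$, so $G\ge\sqrt L$. Put $x=G^2/L\ge1$. Take an even $D$ between $c_1G/\log(ex)$ and twice that number, where $c_1$ is a small constant. This is possible because $G/\log(ex)\ge c\sqrt L$.

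We have $D/\lambda\le Cx$. When $\ell\ge\frac14\log N$ this follows from $\lambda\ge\ell/G$, and otherwise from $G\ge\frac12\log N$. For small $c_1$ it gives $D\log(9D/\lambda)\le G/2$. The third term is then at most $8\sqrt L\,\varepsilon\,e^{-G/4}\le\varepsilon/\lambda^2$.

Finally, $\lambda D\ge C_0c_1\ell$ and $\lambda D\ge c\lambda\sqrt L$. For large $C_0$ these give $\lambda D/256\ge\ell+\log(8\lambda^2)$, which handles the second term. This proves (11).

*Bound for $\mathcal W_\varepsilon$*

Let $w\in\mathcal W_\varepsilon$, so that $w_v\le C/(\varepsilon N_j)$ by (1). We show that

$$\sum_{V_j}w_vE(\hat\theta_v-\theta_v)^2\le C\Lambda(2^{jd},\varepsilon).\tag{12}$$

If $C_0\Lambda>\lambda^*/4$, this follows from (8). Otherwise let $\lambda_0$ be the first power of 4 that is at least $C_0\Lambda$. Let $\lambda^\circ$ be the first power of 4 in $[\lambda_0,\lambda^*)$ for which the second hypothesis of Lemma 3 holds. Put $\lambda^\circ=\lambda^*$ if there is none.

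With probability at least $1-n^{-4}$, we have $\tau_j\le\sqrt{\lambda^\circ}/2$. On that event, a coefficient with $\theta_v^2\ge\lambda^\circ$ has error at most $2|\xi_v|$. For the remaining coefficients, the choice of $\lambda^\circ$ and (11) give

$$\sum_{\theta_v^2<\lambda^\circ}w_v\theta_v^2\le C\lambda_0+\sum_{\lambda_0\le\lambda<\lambda^\circ}4\lambda\,\frac{Cp_j(\lambda)}{\varepsilon}\le C\lambda_0,$$

where $\lambda$ runs over powers of 4. With (7), this proves (12).

It remains to compare levels. If $n^c\le Ne^{-u}\le N\le n$, then

$$\Lambda(Ne^{-u},\varepsilon)\le C\{\Lambda(N,\varepsilon)+u\}.\tag{13}$$

To see this, let $G=\log(N\varepsilon^2)$. If $G\ge2\sqrt L$ and $u\le G/2$, the first line of (3) at most doubles. In every other case $\Lambda(N,\varepsilon)+u\ge c\sqrt L$. The first line of (3) never exceeds $3\sqrt L$, so the left side of (13) is at most $\min\{L,\ 3\sqrt L+\max(-G,0)+u\}$. This proves (13).

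Now (8), (12) and (13) give (9) with $\Gamma=\Lambda_s(\varepsilon)$. Theorem 3(b) follows. ∎

### *4.3 Proof of Theorem 2*

The lower bounds use two facts about the model. Observations on disjoint sets are independent, and

$$E_0\Big[\frac{dP_g}{dP_0}\frac{dP_{g'}}{dP_0}\Big]=\exp\Big(n\int gg'\Big).\tag{14}$$

*Bump functions and the minimax bound*

Fix a smooth $\varphi$ supported in $(0,1)^d$, with $\int\varphi=0$ and $\int\varphi^2=1$, that equals a positive constant on $[1/3,2/3]^d$. For $1\le t^2\le L$, let

$$m=\lfloor c_0(n/t^2)^{1/(2s+d)}\rfloor.$$

Cut the torus into $m^d$ cubes of side $1/m$. Let $\varphi_i$ be the copy of $\varphi$ on cube $i$ with unit $L_2$ norm, and put

$$g_\vartheta=n^{-1/2}\sum_i\vartheta_i\varphi_i.$$

Call the middle third of a cube its *plateau*. If $\vartheta_i=t$, then $g_\vartheta$ takes a constant value $A$ on plateau $i$, with $A^2\asymp\Phi_s(t^2)$.

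The derivatives of $g_\vartheta$ of order $r$ are at most $Cm^r$ times as large as $g_\vartheta$, both in $L_\infty$ and in $L_2$. So, for small $c_0$ and $s\le s'\le s^*+1$,

$$g_\vartheta\in H^{s'}(M)\quad\text{if}\quad\max|\vartheta_i|\le t\,m^{s-s'},\tag{15}$$

$$g_\vartheta\in B^{s'}_{2,\infty}(M)\quad\text{if}\quad m^{-d}\sum\vartheta_i^2\le t^2m^{2(s-s')}.\tag{16}$$

Given a weight $w$, one of $3^d$ translates of the grid has plateaus of total $w$-mass at least $3^{-d}$. Take $t=1$, and let the $\vartheta_i$ be independent and uniform on $\{0,1\}$. Each has expected posterior variance at least $c$. So the Bayes risk for $w$ is at least $cA^2$. This proves the first claim of Theorem 2.

*Bound by the modulus*

We may now assume $\omega_n^2>4\Phi_s(1)$. Let $\rho=\omega_n/2\ge n^{-1/2}$, and let $\pi$ be a prior as in (2). For each $g$ in its support, choose $w_g\in\mathcal W$ with $m_g=\int g^2w_g\ge\rho^2/2$.

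Draw $g$ from $\pi$, and then draw a point $X$ with density $g^2w_g/m_g$. Put $I=\lfloor\log_2|g(X)|\rfloor$, and let $q(x,i)$ be the joint density of $(X,I)$. Call $(x,i)$ *good* if $2^{i+1}>\rho/4$ and $q(x,i)\ge1/n$.

We have $P(|g(X)|\le\rho/4)\le1/8$. Since $\|g\|_\infty\le C$, only $O(L)$ possible values of $I$ satisfy $2^{I+1}>\rho/4$. Hence $(X,I)$ is good with probability at least $3/4$.

Given a good pair, the conditional law of $g$ has density at most $n^{d+3}$ with respect to $\pi$. This is where $w_g\le n^d$ is used. Under the conditional law, the left side of (2) is therefore at most $n^{2d+7}$.

Choose a constant $\kappa\ge1$ with $(2d+7)/\kappa^2\le\gamma/2$. Let $P_{x,i}$ be the mixture of the $P_{g/\kappa}$ under the conditional law. By (14) and Jensen's inequality, $dP_{x,i}/dP_0$ has second moment at most $n^{\gamma/2}$ under $P_0$. Consequently, for good pairs,

$$P_{x,i}(\Omega_{x,i})^2\le n^{\gamma/2}P_0(\Omega_{x,i}),\qquad\text{where}\quad\Omega_{x,i}=\{|\hat f(x)|\ge2^{i-1}/\kappa\}.\tag{17}$$

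Suppose the maximal risk over $H^s(M)$ is at most $\rho^2/(32\kappa^2)$. Off $\Omega_{X,I}$ we have $|\hat f(X)-g(X)/\kappa|\ge|g(X)|/(2\kappa)$. Markov's inequality and the form of the density of $X$ give

$$EP_{X,I}(\Omega_{X,I}^c)\le\frac{8\kappa^2}{\rho^2}\cdot\frac{\rho^2}{32\kappa^2}=\frac14.$$

On $\Omega_{X,I}$ we have $|\hat f(X)|\ge|g(X)|/(4\kappa)$, so in the same way

$$EP_0(\Omega_{X,I})\le32\kappa^2\rho^{-2}R_{\mathcal W}(\hat f,0)\le32\kappa^2n^{-\gamma}.$$

The expectation of $P_{X,I}(\Omega_{X,I})$ over good pairs is at least $1/2$. By (17), $1/4\le32\kappa^2n^{-\gamma/2}$, which is false for large $n$. ∎

### *4.4 Proof of Theorem 4*

Use the bumps of Section 4.3, and put $N=n^{d/(2s+d)}\ge m^d$. For a law $\nu$, let $Q_\nu$ be the law of the data in one cube when $\vartheta_i$ has law $\nu$.

**Lemma 4** *Let $\nu_0,\nu_1$ be laws on $[0,t]$ with $\nu_0\{0\}\ge1/2$, $\nu_1\{t\}=p\ge\varepsilon$ and $N\chi^2(Q_{\nu_1}\|Q_{\nu_0})\le8$. Then either $\sup_{H^s(M)}R_\varepsilon\ge cA^2$, or, with the $\vartheta_i$ independent with law $\nu_0$,*

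$$E\,\big|\{x:|\hat f(x)-g_\vartheta(x)|>A/2\}\big|\ge ce^{-t^2}.\tag{18}$$

*Proof.* Let $R=\sup_{H^s(M)}R_\varepsilon$. Let $P_i$ be the law of the data when $\vartheta_i=t$ and the other coordinates are independent with law $\nu_1$. Let $P_i'$ be the law when $\vartheta_i=0$ and the others are independent with law $\nu_0$.

The pointwise risk integrates to at most $(|E|+\varepsilon)R$ over any set $E$. Apply this to the union of the plateaus with $\vartheta_i=t$, and average over $\vartheta$ drawn from $\nu_1$. This gives

$$p\,\frac{A^2}{4}\sum_i\int_{\text{plateau }i}P_i(\hat f(x)\le A/2)\,dx\le2pR.$$

If $R\le3^{-d}A^2/16$, then $P_i(\hat f(x)>A/2)$ averages at least $1/2$ over the plateaus. By independence and (14), $dP_i/dP_i'$ has second moment at most $e^{t^2+8}$ under $P_i'$. By the Cauchy–Schwarz inequality, $P_i'(\hat f(x)>A/2)$ averages at least $e^{-t^2-8}/4$. Since $\nu_0\{0\}\ge1/2$, (18) follows. ∎

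With $c_2=d/(2s^*+d+2)^2$, direct calculation gives

$$\Phi_s(1)\ge e^{2c_2(s'-s)L}\,\Phi_{s'}(1)\qquad(s\le s'\le s+1).\tag{19}$$

*Proof of (a)*

Write $\Lambda=\Lambda_s(\varepsilon)$. For a small constant $c_3\le\eta$, set

$$u=c_3\Lambda,\qquad t^2=c_2u,\qquad\delta=te^{-u},\qquad s'=s+u/L,\qquad D=\lfloor\ell/(6u)\rfloor.$$

If $\Lambda$ is bounded by a constant, the first alternative follows from the minimax bound. So we may assume that $t,u\ge1$, $\Lambda\ge2$ and $\ell\ge3$.

Take $D+1$ equally spaced nodes $x_0=0,\dots,x_D=\delta$, or the single node $0$ if $D=0$. Let $\alpha_k$ be the Lagrange coefficients, so that $P(t)=\sum\alpha_kP(x_k)$ for every polynomial $P$ of degree at most $D$. Then $\sum\alpha_k=1$ and

$$\sum|\alpha_k|\le\frac{(2tD/\delta)^D}{D!}\le(2et/\delta)^D\le e^{3uD}\le\frac1{4\varepsilon}.$$

Let $\nu_0$ put mass $\varepsilon\alpha_k^+$ at each $x_k$. Let $\nu_1$ put mass $\varepsilon$ at $t$ and mass $\varepsilon\alpha_k^-$ at each $x_k$. Both laws put their remaining mass, which is the same and is at least $3/4$, at zero.

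The differences $\Delta_k$ of their $k$th moments vanish for $k\le D$. For $k>D$,

$$|\Delta_k|\le\varepsilon t^k+\varepsilon(2et/\delta)^D\delta^k\le2\varepsilon(2et)^k.$$

Use the atom of $\nu_0$ at zero, and expand (14) in powers. For every $z\ge1$ this gives

$$N\chi^2\le2N\sum_k\frac{\Delta_k^2}{k!}\le8e^G\sum_{k>D}\frac{(30u)^k}{k!}\le8\exp\Big\{G+30uz-\frac{\ell}{6u}\log z\Big\}.$$

For small $c_3$, the exponent can be made nonpositive in each of three cases.

- If $G\le-\sqrt L$, then $\Lambda\le2|G|$. Take $z=1$.
- If $|G|<\sqrt L$, then $\Lambda\le2\sqrt L$ and $\ell\ge cL$. Take $z=e$. The exponent is at most $\{1+164c_3-c/(12c_3)\}\sqrt L$.
- If $G\ge\sqrt L$, put $x=G^2/L$. Then $\Lambda\le2(\ell/G)\log(ex)$ and $\ell/G\le G/x$. Take $z=(ex)^{1/4}$. The exponent is at most $\{1+Cc_3-1/(48c_3)\}G$.

So Lemma 4 applies. Its first alternative is the first alternative of the theorem. Under $\nu_0$ we have $g_\vartheta\in H^{s'}(M)$ by (15), because $m^{u/L}\le e^u$. By (18) and (19), the integrated risk at some such $g_\vartheta$ is at least

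$$cA^2e^{-t^2}\ge ce^{t^2}\Phi_{s'}(1).$$

This is the second alternative.

*Proof of (b)*

For a small constant $c_3\le\eta$, set

$$u=c_3\min(\ell,L),\qquad p=e^{-u},\qquad t^2=c_2u/4,\qquad s'=s+u/(4L).$$

We may again assume that $u$ exceeds a large constant. Let $\nu_0=\nu_1$ put mass $p$ at $t$ and the rest at zero.

By Chebyshev's inequality, more than $2pm^d$ of the $\vartheta_i$ are nonzero with probability at most $1/(pm^d)$. For small $c_3$ this is $o(e^{-t^2})$. Outside this event, $g_\vartheta\in B^{s'}_{2,\infty}(M)$ by (16), because $2p\le e^{-u/2}\le m^{2(s-s')}$.

Thus (18) and (19) would give an integrated risk of at least $ce^{t^2}\Phi_{s'}(1)$ on the Besov ball. For large $u$ this contradicts the hypothesis. So the first alternative of Lemma 4 holds, which is the claim.

*Proof of (c)*

Take a prior satisfying (2) with $\|g\|_{\mathcal W_\varepsilon}\ge\rho$. The levels above $j_s$ have supremum norm at most $C\Phi_s(1)^{1/2}$. If $\rho$ is more than twice this bound, the vector $\theta$ of coefficients at levels $j\le j_s$ satisfies $|\theta|^2\ge n\varepsilon\rho^2/4$. Its dimension $N'$ is at most $CN$.

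Each term in the power series of the left side of (2) is a squared tensor norm. Such terms are nonnegative and do not increase under projection. So, for $k=\lceil L\rceil$ and an independent copy $\theta'$,

$$n\ge\frac{E\langle\theta,\theta'\rangle^{2k}}{(2k)!}\ge\frac{(E|\theta|^{2k})^2}{(2k)!\binom{N'+k-1}{k}}\ge\Big\{\frac{(n\varepsilon\rho^2/4)^2}{4ek(N'+k)}\Big\}^k.$$

The middle step is the bound of Welch (1974). It compares the trace and the Hilbert–Schmidt norm of $E\,\theta^{\otimes k}(\theta^{\otimes k})^T$ on the symmetric tensors. Hence

$$\rho^2\le\frac{C\sqrt{LN}}{n\varepsilon}\le\frac{CN}{n}=C\Phi_s(1).\qquad∎$$

### *4.5 Proof of Theorem 5*

*Lower bounds*

An estimator based on $n$ observations gives one based on a Poisson process of intensity $2nf$. Apply it to $n$ randomly chosen points if there are that many, and otherwise output $1$. The risk increases by at most $Ce^{-cn}$.

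For densities $1+g$, the Poisson model has independence on disjoint sets and satisfies (14), with $2n$ in place of $n$. Every perturbation used above has integral zero and, for large $\kappa$ and $n$, supremum norm at most $1/2$. The proofs in Sections 4.3 and 4.4 therefore apply to $\hat f-1$. The only changes are to double $\kappa$ and to normalize the bumps by $(2n)^{-1/2}$.

*Upper bounds*

We use the following quantitative form of the equivalence theorem of Nussbaum (1996); see Ray and Schmidt-Hieber (2018). Consider densities on $[0,1]$ that are bounded below and lie in a Hölder ball of order $\beta\in(1/2,1)$. For some $\alpha>0$, there is a randomization of $m$ observations from $f$ whose law is within $Cm^{-\alpha}$, in total variation and uniformly in $f$, of the law of

$$dY=2\sqrt f\,dx+m^{-1/2}dW.$$

Choose an integer $q\ge1/\alpha$. Split the sample into $2q-1$ parts of size $m=\lfloor n/(2q-1)\rfloor$. Randomize each part and multiply the resulting process by $\sqrt{m/n}$. The limiting model has noise level $n^{-1/2}$ and drift $g=2\sqrt{mf/n}$.

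Composition with a smooth function preserves bounded sets of Hölder–Zygmund spaces, locally uniformly in $s>0$ (Runst and Sickel 1996). As $f\ge1/2$, we have $g\in H^s(M')$ for a constant $M'$.

Apply (6), with radius $M'$, to each process. Truncate each estimate $\hat g$ to a fixed bounded interval containing the range of $g$, and form $n\hat g^2/(4m)$. The error of this estimate of $f$ is at most $C|\hat g-g|$ at every point. Let $\hat f$ be the pointwise median of the $2q-1$ estimates.

Couple each part, independently, with an exact white noise experiment. Except with probability $Cn^{-\alpha q}\le C/n$, at least $q$ of the couplings succeed. The median then lies between the smallest and largest of the corresponding white noise estimates. So the pointwise risk of $\hat f$ is at most $C$ times the white noise risk, plus $C/n$. The bounds of Theorems 1 and 3 follow. ∎
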